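# Bilinear quadratic output systems and the existence of their Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation of a bilinear system with quadratic output rests on Gramians defined by infinite series. Faßbender, Gugercin and Peters proved that these series converge if the state matrix is stable and the bilinear and quadratic output matrices are small in norm. We give a necessary and sufficient condition for each Gramian to exist, valid for all coefficient matrices. We also determine when the associated Lyapunov equations have unique semidefinite solutions. The size of the output matrices turns out to be irrelevant. For systems satisfying the accessibility and observability rank conditions, we then prove that existence is a property of the input-output map: the Gramians exist if and only if some realization with bilinear dynamics, of any order and with any smooth output function, has a reachability Gramian. For stable systems of this kind, passing to a linear output never enlarges the range of admissible input scalings and shrinks it by at most the sharp factor $\sqrt2$.

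**Key words.** Bilinear systems, quadratic outputs, Gramians, generalized Lyapunov equations, minimal realizations

**MSC codes.** 93B05, 93B07, 93B20, 93C10

## 1. Introduction

This paper concerns bilinear quadratic output (BQO) systems

$$
\Sigma:\qquad \dot x=Ax+\sum_{k=1}^mN_kx\,u_k+Bu,\quad x(0)=0,\qquad y=Cx+\begin{bmatrix}x^TM_1x\\ \vdots\\ x^TM_px\end{bmatrix}. \tag{1.1}
$$

Here $A,N_k,M_j\in\mathbb R^{n\times n}$ with $M_j=M_j^T$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. We abbreviate

$$
\mathcal N=[N_1\ \cdots\ N_m],\qquad \mathcal N_T=[N_1^T\ \cdots\ N_m^T],\qquad \mathcal M=[M_1\ \cdots\ M_p].
$$

Balanced truncation for (1.1) was developed by Padhi [11] for one input and one output, and by Faßbender, Gugercin and Peters [6] in general. It uses a reachability Gramian $P$ and one of the observability Gramians $Q^S$, $Q^P$, $Q^A$, $Q^M$. Suppose that $\|e^{At}\|\le\beta e^{-\alpha t}$ for $t\ge0$, with $\alpha>0$. By [6, Theorems 4.1 and 4.4], the Gramians $P$ and $Q^S=Q^P$ exist, and are the unique semidefinite solutions of their Lyapunov equations, if

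$$
\max\{\|\mathcal N\|^2,\|\mathcal N_T\|^2,\|\mathcal M\|^2\}<2\alpha/\beta^2. \tag{1.2}
$$

For $Q^A$ the term $\|\mathcal N_T\|^2$ is not required. The later papers [7, Theorem 3.1, Remark 3.2] and [8, Section 3.1] drop the bound on $\|\mathcal M\|$ for solving the Lyapunov equations, but keep it for identifying the solution with the Gramian.

More is known for linear outputs. The norm condition for $P$ goes back to [16]. Mean-square stability is sufficient for $P$ to exist, and it is necessary if $(A,B)$ is controllable [2, 3, 4]. Redmann and Pontes Duff [14] obtain reachability Gramians without this property by passing to a mean-square stable subsystem. For series indexed by words, square summability is equivalent to stability of a minimal realization [10, 13]. Stability of input-output maps and of their minimal realizations is studied in [12] for state-linear and state-affine classes. In those classes minimal realizations are related by linear or affine maps. This fails for quadratic outputs (Example 6.3), so a different argument is needed to compare realizations.

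We prove two main results.

1. Theorem 4.1 replaces (1.2) by necessary and sufficient conditions, for every Gramian and for the $\mathcal H_2$ norm of [7]. Neither stability nor minimality is assumed. Part (a), on $P$, is essentially known and is included for completeness. As a consequence, (1.2) can be weakened to $\min\{\|\mathcal N\|^2,\|\mathcal N_T\|^2\}<2\alpha/\beta^2$, and this constant is optimal.
2. Theorem 5.2 shows that the exact condition cannot be evaded by changing the realization, provided (1.1) satisfies the rank conditions of Hermann and Krener [9]. If any bilinear state equation with any smooth output produces the same input-output map and has a reachability Gramian, then $P,Q^S,Q^P,Q^A$ exist for (1.1). If no eigenvalue of $A$ is a sum of two eigenvalues, a linear reduction always achieves the rank conditions.

Section 2 collects facts on generalized Lyapunov operators, and Section 3 recalls the Gramians. Sections 4 and 5 contain the two main results. Section 6 gives examples on the hypotheses and constants.

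## 2. Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices refer to the semidefinite order. An integral without limits extends over $[0,\infty)$ in each time variable.

To a tuple $(A,N_1,\dots,N_m)$ we attach the operators

$$
\mathcal L_A(X)=AX+XA^T,\qquad \Pi(X)=\sum_kN_kXN_k^T,\qquad \mathcal L=\mathcal L_A+\Pi .
$$

The matrix of $\mathcal L$ is $K=A\otimes I+I\otimes A+\sum_kN_k\otimes N_k$. Let $s$ be the largest real part of an eigenvalue of $K$. The condition $s<0$ is *mean-square stability*. If $A$ is stable, let $\rho$ be the spectral radius of $\mathcal L_A^{-1}\Pi$.

**Theorem 2.1** ([3, Section 3.2 and Theorem 3.6.1], [4, Theorem 4.1]).

(a) For $t\ge0$, the operator $e^{t\mathcal L}$ preserves positive semidefiniteness. There is a nonzero $Z\ge0$ with $\mathcal L(Z)=sZ$.

(b) The following are equivalent: $s<0$; some $X>0$ satisfies $\mathcal L(X)<0$; $A$ is stable and $\rho<1$.

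*Scaling the input* by $\gamma>0$ means replacing $N_k,B$ by $\gamma N_k,\gamma B$. For stable $A$, part (b) gives

$$
\text{the scaled tuple is mean-square stable}\iff\gamma^2\rho<1. \tag{2.1}
$$

A subspace is *invariant* if $A$ and all $N_k$ map it into itself. For invariant subspaces $\mathcal W\subseteq\mathcal V$, we write $s(\mathcal V/\mathcal W)$ and $\rho(\mathcal V/\mathcal W)$ for the quantities of the induced tuple. On the zero space, $s=-\infty$ and $\rho=0$. For $\phi\in\mathbb R^m$, the symbols $s_\phi,\rho_\phi$ and the term *$\phi$-invariant* refer to the tuple $(A,\phi_1N_1,\dots,\phi_mN_m)$.

**Lemma 2.2.** Let $\mathcal W$ be invariant.

(a) We have $s=\max\{s(\mathcal W),s(\mathbb R^n/\mathcal W)\}$.

(b) The transposed tuple leaves $\mathcal W^\perp$ invariant, and its value of $s$ on $\mathcal W^\perp$ is $s(\mathbb R^n/\mathcal W)$.

(c) If $s<0$ and all $|\phi_k|\le1$, then $s_\phi<0$.

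*Proof.* In an orthonormal basis adapted to $\mathcal W$, the tuple is block upper triangular. On matrices supported in the $(1,1)$ block, $\mathcal L$ acts as the operator of $\mathcal W$. The $(2,2)$ block of $\mathcal L(X)$ is the operator of $\mathbb R^n/\mathcal W$ applied to $X_{22}$. This gives "$\ge$" in (a).

Take $Z$ from Theorem 2.1(a). Either $Z_{22}\ne0$, or semidefiniteness forces $Z$ to be supported in the $(1,1)$ block. This gives "$\le$".

Part (b) follows by transposing the $(2,2)$ blocks, which transposes their Kronecker matrix. For (c), use the same $X$ in Theorem 2.1(b). ∎

## 3. Reachability and observability Gramians

### 3.1. Definitions

For $\phi\in\mathbb R^m$, put $\mathcal N_T^\phi=[\phi_1N_1^T\ \cdots\ \phi_mN_m^T]$. The kernels of [6] are the following functions of $t_1,\dots,t_i$:

$$
\begin{aligned}
\bar P_1&=e^{At_1}B,&\bar P_i&=e^{At_i}\mathcal N(I_m\otimes\bar P_{i-1}),\\
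\bar Q_1^\phi&=e^{A^Tt_1}C^T,&\bar Q_i^\phi&=e^{A^Tt_i}\big[\mathcal N_T^\phi(I_m\otimes\bar Q^\phi_{i-1})\quad \mathcal M(I_p\otimes\bar P_{i-1})\big].
\end{aligned}
$$

**Definition 3.1** ([6]). Put $P_i=\int\bar P_i\bar P_i^T$ and $Q_i^\phi=\int\bar Q_i^\phi(\bar Q_i^\phi)^T$. The Gramians are

$$
P=\sum_{i\ge1}P_i,\qquad Q^\phi=\sum_{i\ge1}Q_i^\phi .
$$

A Gramian *exists* if its integrals and its series converge.

The matrix $Q^\phi$ is the mixed Gramian $Q^M$ of [6]. The choice $\phi=(1,\dots,1)$ gives $Q^S$, and $\phi=0$ gives $Q^A$. All integrands are semidefinite, so existence means that the integrated squared Frobenius norms of the kernels have a finite sum.

For a matrix $V$ with $n$ rows, define, in new time variables,

$$
D_1V=e^{A^T\tau_1}V,\qquad D_rV=e^{A^T\tau_r}\mathcal N_T^\phi(I_m\otimes D_{r-1}V).
$$

By induction, the columns of $\bar Q_i^\phi$ are, up to their order and the names of the variables, those of

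$$
D_iC^T\qquad\text{and}\qquad D_{i-l}(M_j\bar P_l),\quad 1\le l<i,\ 1\le j\le p. \tag{3.1}
$$

The Gramian $Q^P$ of [11] and [6, Definition 3.5] is formed from all the kernels $D_rC^T$ and $D_r(M_j\bar P_l)$, with $\phi=(1,\dots,1)$. It is therefore a rearrangement of the series for $Q^S$.

Finally, the $\mathcal H_2$ norm of [7, Definition 4.1] can be written as

$$
\|\Sigma\|_{\mathcal H_2}^2=\sum_i\int\|C\bar P_i\|_F^2+\sum_{j=1}^p\sum_{i,l}\iint\|\bar P_l^TM_j\bar P_i\|_F^2, \tag{3.2}
$$

where $\bar P_l$ and $\bar P_i$ have separate time variables.

### 3.2. Associated subspaces

Our conditions involve the following subspaces.

- $\mathcal R$ is the smallest invariant subspace containing $\operatorname{im}B$.
- $\mathcal Z$ is the largest invariant subspace contained in $\bigcap_j\ker M_j$.
- $\mathcal S=\operatorname{im}C^T+\sum_jM_j\mathcal R$.
- $\mathcal U_\phi$ is the largest $\phi$-invariant subspace contained in $\mathcal S^\perp$. We put $\mathcal U=\mathcal U_{(1,\dots,1)}$.

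Thus $\mathcal U_\phi^\perp$ is the smallest subspace that contains $\mathcal S$ and is invariant under $A^T$ and all $\phi_kN_k^T$.

The state of (1.1) stays in $\mathcal R$. For $v\in\mathcal R\cap\mathcal U$ and $x\in\mathcal R$, we have $Cv=0$ and $x^TM_jv=0$. Hence (1.1) induces a BQO system $\Sigma_0$ on $\mathcal R/(\mathcal R\cap\mathcal U)$, which we call its *Kalman reduction*. It has the same input-output map and the same integrands in (3.2).

The subspace $\mathcal R$ of $\Sigma_0$ is its whole state space. Its subspace $\mathcal U$ is zero, because the preimage of that subspace is invariant and lies in $\mathcal R\cap\mathcal S^\perp$.

### 3.3. Linear outputs

We have $\bar P_i\bar P_i^T=e^{t_i\mathcal L_A}\Pi(\bar P_{i-1}\bar P_{i-1}^T)$. Iterating the variation of constants formula for $\mathcal L_A+\Pi$ therefore gives, for $0<T<\infty$,

$$
X_T:=\int_0^Te^{t\mathcal L}(BB^T)\,dt=\sum_{i\ge1}\int_{t_1+\dots+t_i\le T}\bar P_i\bar P_i^T. \tag{3.3}
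$$

The kernels are analytic, and the columns of their Taylor coefficients span $\mathcal R$. Consequently, the columns of the $\bar P_i$ span $\mathcal R$, and $\operatorname{im}X_T=\mathcal R$.

The next lemma is the continuous-time form of the square summability criterion in [10, 13].

**Lemma 3.2.** Let $H$ be a matrix with $n$ columns, and let $\mathcal W$ be the largest invariant subspace of $\ker H$. Then $\sum_i\int\|H\bar P_i\|_F^2<\infty$ if and only if $s(\mathcal R/(\mathcal R\cap\mathcal W))<0$.

*Proof.* Passing to $\mathcal R/(\mathcal R\cap\mathcal W)$ does not change $H\bar P_i$. If this space is zero, both statements hold. Otherwise we may assume $\mathcal R=\mathbb R^n$ and $\mathcal W=\{0\}$.

By (3.3), the sum equals $\int_0^\infty g(t)\,dt$, where $g(t)=\operatorname{tr}(He^{t\mathcal L}(BB^T)H^T)\ge0$. It is finite if $s<0$.

Conversely, let $g$ be integrable. We have $X_1>0$. The same argument for the transposed tuple, whose operator is the adjoint $\mathcal L^*$, shows that $Y=\int_0^1e^{t\mathcal L^*}(H^TH)\,dt>0$. Scale $Z$ in Theorem 2.1(a) so that $Z\le X_1$. Then

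$$
e^{st}\operatorname{tr}(YZ)\le\operatorname{tr}\big(Ye^{t\mathcal L}(X_1)\big)=\int_0^1\!\!\int_0^1g(t+a+b)\,da\,db .
$$

The right-hand side is integrable in $t$, and $\operatorname{tr}(YZ)>0$. Hence $s<0$. ∎

## 4. Existence of the Gramians

**Theorem 4.1.** Let (1.1) be any BQO system and let $\phi\in\mathbb R^m$.

(a) $P$ exists if and only if $s(\mathcal R)<0$.

(b) $Q^\phi$ exists if and only if

$$
s\big(\mathcal R/(\mathcal R\cap\mathcal Z)\big)<0\qquad\text{and}\qquad s_\phi(\mathbb R^n/\mathcal U_\phi)<0. \tag{4.1}
$$

Moreover, $Q^P$ exists if and only if $Q^S$ does, and then $Q^P=Q^S$.

(c) $\|\Sigma\|_{\mathcal H_2}<\infty$ if and only if $s(\mathcal R/(\mathcal R\cap\mathcal U))<0$.

(d) If $A$ is stable, the terms of the series have the rates

$$
\limsup_{i\to\infty}\|P_i\|^{1/i}=\rho(\mathcal R),\qquad
\limsup_{i\to\infty}\|Q_i^\phi\|^{1/i}=\max\big\{\rho(\mathcal R/(\mathcal R\cap\mathcal Z)),\ \rho_\phi(\mathbb R^n/\mathcal U_\phi)\big\}.
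$$

*Proof.* (a) Apply Lemma 3.2 with $H=I$.

(b) Put $E(V)=\sum_r\int\|D_rV\|_F^2\in[0,\infty]$. This quantity is additive over the columns of $V$. By (3.1) and Tonelli's theorem,

$$
\sum_i\int\|\bar Q_i^\phi\|_F^2=E(C^T)+\sum_{j,l}\int E(M_j\bar P_l). \tag{4.2}
$$

By Minkowski's inequality, $\mathcal D=\{v\in\mathbb R^n:E(v)<\infty\}$ is a subspace and $E^{1/2}$ is a seminorm on it. The term $r=1$ shows that it is a norm. Hence there are $c_1,c_2>0$ with

$$
c_1\|v\|^2\le E(v)\le c_2\|v\|^2\qquad(v\in\mathcal D).
$$

Suppose that (4.2) is finite. Then the columns of $C^T$ lie in $\mathcal D$. So do the columns of each $M_j\bar P_l$, for almost all times and hence, by continuity, for all times. These columns span $\mathcal S$. Together with the two-sided estimate, this shows that (4.2) is finite if and only if

$$
\sum_{j,l}\int\|M_j\bar P_l\|_F^2<\infty\qquad\text{and}\qquad\mathcal S\subseteq\mathcal D .
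$$

By Lemma 3.2 with $H=\mathcal M^T$, the first requirement is the first condition in (4.1).

For the second, let the columns of $V$ span $\mathcal S$. Then $\mathcal S\subseteq\mathcal D$ means $E(V)<\infty$. This says that the tuple $(A^T,\phi_kN_k^T)$ with input matrix $V$ has a reachability Gramian. Its subspace $\mathcal R$ is $\mathcal U_\phi^\perp$. By (a) and Lemma 2.2(b), we obtain the second condition in (4.1).

The assertion on $Q^P$ holds because a series of semidefinite matrices may be rearranged.

(c) Suppose that (3.2) is finite. Restrict the time variables of $\bar P_l$ to have sum at most $1$. By (3.3), we get $\sum_i\int\|H\bar P_i\|_F^2<\infty$, where $H$ is obtained by stacking $C$ and the matrices $X_1^{1/2}M_j$. Since $\ker H=\mathcal S^\perp$, Lemma 3.2 gives $s(\mathcal R/(\mathcal R\cap\mathcal U))<0$.

Conversely, under this condition $\Sigma_0$ has a reachability Gramian by (a). Then (3.2), evaluated for $\Sigma_0$, is finite.

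(d) Scaling the input by $\gamma$ leaves all the subspaces unchanged. It multiplies $P_i$ by $\gamma^{2i}$ and $Q_i^\phi$ by $\gamma^{2i-2}$. Parts (a), (b) and (2.1) thus determine the radii of convergence of $\sum_iz^i\operatorname{tr}P_i$ and $\sum_iz^i\operatorname{tr}Q_i^\phi$. The Cauchy–Hadamard formula gives the claim. ∎

Multiplying the $M_j$ by nonzero constants does not affect (4.1). Moreover, Lemma 2.2 and Theorem 4.1 show that, for arbitrary $B$, $C$ and $M_j$,

$$
s<0\quad\Longrightarrow\quad P,\ Q^P\text{ and all }Q^\phi\text{ with }\max_k|\phi_k|\le1\text{ exist.} \tag{4.3}
$$

This leads to the optimal form of (1.2).

**Corollary 4.2.** Let $\alpha>0$ and $\beta\ge1$.

(a) Suppose that $\|e^{At}\|\le\beta e^{-\alpha t}$ for $t\ge0$ and $\min\{\|\mathcal N\|^2,\|\mathcal N_T\|^2\}<2\alpha/\beta^2$. Then $s<0$, so the Gramians in (4.3) exist.

(b) Let $\nu>\sqrt{2\alpha}/\beta$ and $\varepsilon>0$. There is a system with $n=2$, $m=p=1$, $\|e^{At}\|\le\beta e^{-\alpha t}$, $\|\mathcal N\|=\|\mathcal N_T\|=\nu$ and $\|\mathcal M\|=\varepsilon$ for which none of the Gramians exists.

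*Proof.* (a) The matrix $X=\int e^{At}e^{A^Tt}\,dt>0$ satisfies $\mathcal L_A(X)=-I$ and $\|X\|\le\beta^2/(2\alpha)$. Hence

$$
\mathcal L(X)\le\Big(\frac{\beta^2\|\mathcal N\|^2}{2\alpha}-1\Big)I .
$$

If $\|\mathcal N\|^2<2\alpha/\beta^2$, Theorem 2.1(b) gives $s<0$. Otherwise apply this argument to the transposed tuple, which has the same $s$.

(b) Choose unit vectors $v,w\in\mathbb R^2$ with $w^Tv=1/\beta$. Then $\Theta=\beta vw^T$ is a projection of norm $\beta$. For $\kappa>0$, put

$$
A=-\alpha I-\kappa(I-\Theta),\qquad N_1=\nu wv^T,\qquad B=w,\qquad C=0,\qquad M_1=\varepsilon I .
$$

The matrix $e^{At}=e^{-\alpha t}\big(e^{-\kappa t}I+(1-e^{-\kappa t})\Theta\big)$ has norm at most $\beta e^{-\alpha t}$. Furthermore,

$$
P_i=(\nu^2\eta)^{i-1}P_1,\qquad \eta=\int(v^Te^{At}w)^2\,dt .
$$

By dominated convergence, $\eta\to\beta^2/(2\alpha)$ as $\kappa\to\infty$. For large $\kappa$ we have $\nu^2\eta>1$, so $P$ does not exist. Since $\mathcal Z=\{0\}$, the first condition in (4.1) fails as well. ∎

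We turn to the Lyapunov equations of [6],

$$
AX+XA^T+\sum_kN_kXN_k^T+BB^T=0, \tag{4.4}
$$

$$
A^TY+YA+\sum_k\phi_k^2N_k^TYN_k+\sum_jM_jPM_j+C^TC=0. \tag{4.5}
$$

**Theorem 4.3.** Let (1.1) be any BQO system.

(a) Equation (4.4) has a solution $X\ge0$ if and only if $P$ exists. In that case $P$ is the least such solution and $\operatorname{im}P=\mathcal R$. It is the only such solution if and only if $s(\mathcal V)\ne0$ for every invariant subspace $\mathcal V$.

(b) Suppose that $P$ exists. Equation (4.5) has a solution $Y\ge0$ if and only if $Q^\phi$ exists. In that case $Q^\phi$ is the least such solution and $\ker Q^\phi=\mathcal U_\phi$. It is the only such solution if and only if $s_\phi(\mathbb R^n/\mathcal V)\ne0$ for every $\phi$-invariant subspace $\mathcal V$.

*Proof.* (a) A solution $X\ge0$ satisfies $X=e^{T\mathcal L}(X)+X_T\ge X_T$ for all $T$. By (3.3), $P$ exists and $P\le X$.

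Conversely, let $P$ exist. Then $s(\mathcal R)<0$, so $e^{T\mathcal L}(BB^T)\to0$ as $T\to\infty$. The identity $\mathcal L(X_T)=e^{T\mathcal L}(BB^T)-BB^T$ shows that $P$ solves (4.4). Its range is $\mathcal R$ because $X_T$ increases to $P$.

The semidefinite solutions are therefore the matrices $P+Z$ with $Z\ge0$ and $\mathcal L(Z)=0$. If $s(\mathcal V)=0$ for an invariant $\mathcal V$, then Theorem 2.1(a) on $\mathcal V$ provides such a $Z\ne0$.

Now let such a $Z\neq0$ be given. We use the kernel argument of [2, Theorem 3.1]. For $v\in\ker Z$,

$$
0=v^T\mathcal L(Z)v=\sum_k\|Z^{1/2}N_k^Tv\|^2 .
$$

Thus $ZN_k^Tv=0$, and then $0=\mathcal L(Z)v=ZA^Tv$. So $\mathcal V=\operatorname{im}Z$ is invariant. Restrict the tuple to $\mathcal V$, where $Z>0$. Theorem 2.1(a) for the transposed restriction gives a nonzero $W\ge0$ with

$$
0=\operatorname{tr}(W\mathcal L(Z))=s(\mathcal V)\operatorname{tr}(WZ).
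$$

Since $\operatorname{tr}(WZ)>0$, we get $s(\mathcal V)=0$.

(b) Choose $V$ with $VV^T=C^TC+\sum_jM_jPM_j$. Then $\operatorname{im}V=\mathcal S$. The matrix $(D_rV)(D_rV)^T$ depends linearly on $VV^T$. Hence, by (3.1) and Tonelli's theorem, $Q^\phi$ is the reachability Gramian of $(A^T,\phi_kN_k^T)$ with input matrix $V$, and either exists if the other does. Apply (a) and Lemma 2.2(b). ∎

**Remark 4.4.** The distinction made in [7, Remark 3.2] between the solution of (4.5) and the observability Gramian is thus unnecessary. Whenever (4.5) has a unique semidefinite solution, that solution is the Gramian.

## 5. Existence of the Gramians under a change of realization

Theorem 4.1 concerns a fixed realization. If its conditions fail, one could still try a nonlinear change of coordinates or a lifting. We show that for minimal systems this cannot help, as long as the state equation stays bilinear.

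### 5.1. Locally minimal systems

Let $b_k$ be the columns of $B$ and $c_j^T$ the rows of $C$. Put

$$
f_0(x)=Ax,\qquad f_k(x)=N_kx+b_k,\qquad h_j(x)=c_j^Tx+x^TM_jx .
$$

For a vector field $\xi$, let $L_\xi q=(\nabla q)^T\xi$. Let $\mathfrak l$ be the Lie algebra generated by $f_0,\dots,f_m$. Let $\mathcal O$ be the smallest linear space of functions that contains all $h_j$ and is closed under all $L_{f_k}$.

**Definition 5.1.** The system (1.1) is *locally minimal* if it satisfies the accessibility and observability rank conditions of [9] at the origin:

$$
\{\xi(0):\xi\in\mathfrak l\}=\mathbb R^n,\qquad\{\nabla q(0):q\in\mathcal O\}=\mathbb R^n. \tag{5.1}
$$

A *realization* of (1.1) is a system

$$
\dot{\tilde x}=\tilde A\tilde x+\sum_k\tilde N_k\tilde x\,u_k+\tilde Bu,\qquad\tilde x(0)=0,\qquad\tilde y=\tilde h(\tilde x),
$$

of any order $\tilde n$ and with $\tilde h\in C^\infty(\mathbb R^{\tilde n},\mathbb R^p)$, such that $\tilde y=y$ for all piecewise constant inputs. A tilde marks the quantities belonging to it.

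**Theorem 5.2.** Let (1.1) be locally minimal. Then $s\le\tilde s$ for every realization with invertible $\tilde A$. Moreover, the following are equivalent.

(i) The Gramians $P,Q^S,Q^P,Q^A$ of (1.1) exist.

(ii) $s<0$.

(iii) Some realization of (1.1) has a reachability Gramian.

The states of two realizations need not be linearly related, so there is no evident way to transport a Lyapunov inequality from one to the other. We compare the eigenvalues of their transition matrices instead. The use of an orbit of the product system in the next proof comes from nonlinear realization theory; see Sussmann [15]. Write $N_0=A$ and $\tilde N_0=\tilde A$.

**Lemma 5.3.** Let (1.1) be locally minimal, and consider a realization with invertible $\tilde A$. For $k_1,\dots,k_r\in\{0,\dots,m\}$ and $\tau_1,\dots,\tau_r\in\mathbb C$, put

$$
\Phi=e^{\tau_1N_{k_1}}\cdots e^{\tau_rN_{k_r}},\qquad\tilde\Phi=e^{\tau_1\tilde N_{k_1}}\cdots e^{\tau_r\tilde N_{k_r}} .
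$$

Then the characteristic polynomial $\chi_\Phi$ divides $\chi_{\tilde\Phi}$.

*Proof. Step 1: the product system at the origin.* Apply constant inputs $v^1,\dots,v^r\in\mathbb R^m$ in succession. Differentiate the final output once with respect to each duration, at duration zero. With $f_v=f_0+\sum_kv_kf_k$, the result is $L_{f_{v^1}}\cdots L_{f_{v^r}}h_j(0)$. This number is therefore the same for both systems. The vectors $(1,v)$ span $\mathbb R^{m+1}$, so multilinearity gives

$$
L_{f_{k_1}}\cdots L_{f_{k_r}}h_j(0)=L_{\tilde f_{k_1}}\cdots L_{\tilde f_{k_r}}\tilde h_j(0) \tag{5.2}
$$

for all index sequences.

Let $\mathfrak g$ be the Lie algebra generated by the affine vector fields $(f_k,\tilde f_k)$ on $\mathbb R^n\times\mathbb R^{\tilde n}$. It is finite-dimensional. If $(\xi,\tilde\xi)\in\mathfrak g$, then $L_\xi$ and $L_{\tilde\xi}$ are the same noncommutative polynomial in the $L_{f_k}$ and the $L_{\tilde f_k}$, respectively. Let $q$ and $\tilde q$ be corresponding iterated Lie derivatives of $h_j$ and $\tilde h_j$, of any order $\ge0$. By (5.2),

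$$
\nabla q(0)^T\xi(0)=\nabla\tilde q(0)^T\tilde\xi(0).
$$

So $\tilde\xi(0)=0$ implies $\xi(0)=0$, by the second condition in (5.1). Using the first condition too, we see that $T_0=\{(\xi(0),\tilde\xi(0)):(\xi,\tilde\xi)\in\mathfrak g\}$ has the following property:

$$
\text{its projection to }\mathbb R^n\text{ is onto, and its projection to }\mathbb R^{\tilde n}\text{ is one-to-one.} \tag{5.3}
$$

*Step 2: group elements with a fixed point.* Let $G$ be the connected Lie group of affine maps generated by the flows of $\mathfrak g$. The linear part of $g\in G$ has the form $\Lambda(g)=\operatorname{diag}(\Phi(g),\tilde\Phi(g))$, with invertible blocks that depend analytically on $g$.

Give the orbit $\Omega=G\cdot0$ its manifold structure as a homogeneous space. It is an immersed submanifold on which $G$ acts smoothly, and its tangent space at $0$ is $T_0$. Its tangent spaces satisfy $T_{gz}=\Lambda(g)T_z$. Since $\Lambda(g)$ is block diagonal and invertible, every $T_z$ has property (5.3).

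Suppose that $gz=z$ for some $z\in\Omega$. Then $\Lambda(g)$ restricts to an operator $S$ on $T_z$. By (5.3), $\Phi(g)$ is a quotient of $S$, and $S$ is similar to a restriction of $\tilde\Phi(g)$. Hence

$$
\chi_{\Phi(g)}\mid\chi_S\mid\chi_{\tilde\Phi(g)}. \tag{5.4}
$$

*Step 3: continuation.* As $\tilde A$ is invertible, there is $\tau>0$ such that $1$ is not an eigenvalue of $e^{\tau\tilde A}$. The element $g_0=(e^{\tau A},e^{\tau\tilde A})\in G$ fixes $0$. By (5.4), its differential on $T_0$ does not have the eigenvalue $1$.

Apply the implicit function theorem to the equation $gz=z$ in a chart of $\Omega$. It shows that every $g$ in a neighborhood of $g_0$ has a fixed point in $\Omega$. On this neighborhood, the remainder of $\chi_{\tilde\Phi(g)}$ on division by $\chi_{\Phi(g)}$ vanishes.

The divisor is monic, so the coefficients of the remainder are polynomials in the entries of $\Phi(g)$ and $\tilde\Phi(g)$. They are thus analytic on the connected group $G$, and so vanish identically.

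The flow of $f_k$ at time $\tau$ has linear part $e^{\tau N_k}$. This proves the lemma for real $\tau_1,\dots,\tau_r$. The coefficients of the remainder are entire functions of these variables, so they vanish for complex values too. ∎

To pass from eigenvalues to mean-square stability, we average over random complex products. These are a discrete form of the complex Brownian motion underlying the Taylor isometry of Driver and Gross [5]. Only an elementary moment computation is needed here.

*Proof of Theorem 5.2.* Fix $t>0$ and $\ell\in\mathbb N$, and put $\delta=t/\ell$. Let $\zeta_1,\dots,\zeta_m$ be independent and uniformly distributed on the unit circle, and set

$$
\Psi=e^{\delta A}\,e^{\sqrt\delta\zeta_1N_1}\cdots e^{\sqrt\delta\zeta_mN_m}.
$$

The expectation of $\zeta_k^a\bar\zeta_k^b$ is $1$ if $a=b$ and $0$ otherwise. Hence

$$
\mathbb E\big[e^{\sqrt\delta\zeta_kN_k}\otimes e^{\sqrt\delta\bar\zeta_kN_k}\big]=\sum_{a\ge0}\frac{\delta^a(N_k\otimes N_k)^a}{(a!)^2}.
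$$

By independence, $\mathbb E[\Psi\otimes\overline\Psi]=I+\delta K+O(\delta^2)$.

Let $\Phi$ be a product of $\ell$ independent copies of $\Psi$. Form $\tilde\Phi$ from the realization with the same random variables. As $\ell\to\infty$,

$$
\mathbb E[\Phi\otimes\overline\Phi]\to e^{tK},\qquad\mathbb E\big[\tilde\Phi\otimes\overline{\tilde\Phi}\big]\to e^{t\tilde K}. \tag{5.5}
$$

By Lemma 5.3, the eigenvalues of $\Phi$ occur among those of $\tilde\Phi$, with multiplicities. The inequalities of Cauchy–Schwarz and Schur give

$$
|\operatorname{tr}\Phi|^2\le n\sum_i|\lambda_i(\Phi)|^2\le n\sum_i|\lambda_i(\tilde\Phi)|^2\le n\|\tilde\Phi\|_F^2 .
$$

Now $|\operatorname{tr}\Phi|^2=\operatorname{tr}(\Phi\otimes\overline\Phi)$ and $\|\tilde\Phi\|_F^2=w^T(\tilde\Phi\otimes\overline{\tilde\Phi})w$, where $w=\operatorname{vec}I_{\tilde n}$. Taking expectations and using (5.5), we obtain

$$
0\le\operatorname{tr}e^{tK}\le n\,w^Te^{t\tilde K}w\qquad(t>0).
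$$

The Laplace transform of $\operatorname{tr}e^{tK}$ is therefore holomorphic on $\operatorname{Re}z>\tilde s$. For large $\operatorname{Re}z$ it equals $\sum_\mu m_\mu/(z-\mu)$, where $\mu$ runs through the distinct eigenvalues of $K$ and $m_\mu\ge1$ is the multiplicity. Every $\mu$ is a pole of this function, so $\operatorname{Re}\mu\le\tilde s$. This proves $s\le\tilde s$.

Statement (ii) implies (i) by (4.3), and (i) implies (iii) trivially. Assume (iii) and restrict the realization to $\tilde{\mathcal R}$, which contains its trajectories. The restriction is again a realization, and it has $\tilde s<0$ by Theorem 4.1(a). Its state matrix is stable by Theorem 2.1(b), hence invertible. So $s\le\tilde s<0$. ∎

### 5.2. Nonresonant systems

Call $A$ *nonresonant* if $\lambda\ne\lambda'+\lambda''$ for all eigenvalues $\lambda,\lambda',\lambda''$ of $A$, repetitions allowed. This is the second-order nonresonance condition of Poincaré's normal form theory [1]. It holds on an open dense set of matrices.

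**Lemma 5.4.** If $A$ is nonresonant, $\mathcal R=\mathbb R^n$ and $\mathcal U=\{0\}$, then (1.1) is locally minimal.

*Proof.* The operator $\operatorname{ad}f_0$ maps the field $Nx+b$ to $(NA-AN)x-Ab$. Its eigenvalues are $\lambda'-\lambda$ on linear fields and $-\lambda''$ on constant fields. These two sets are disjoint. Hence the projection $Nx+b\mapsto b$ is a real polynomial in $\operatorname{ad}f_0$, and it maps $\mathfrak l$ into itself.

Thus the fields $b_k$ and $N_kx$ belong to $\mathfrak l$ separately. Taking brackets with $Ax$ and $N_kx$ shows that the constant fields in $\mathfrak l$ form an invariant subspace. It contains $\operatorname{im}B$, so it is $\mathbb R^n$. This gives the first condition in (5.1).

The space $\mathcal O$ is closed under $L_\xi$ for every $\xi\in\mathfrak l$. Let $\mathcal G=\{\nabla q(0):q\in\mathcal O\}$. It contains $\nabla h_j(0)=c_j$, and it contains $\nabla(L_vh_j)(0)=2M_jv$ for every constant field $v$. So $\mathcal S\subseteq\mathcal G$. Since $\nabla(L_{Nx}q)(0)=N^T\nabla q(0)$, the space $\mathcal G$ is invariant under $A^T$ and all $N_k^T$. Hence $\mathcal G\supseteq\mathcal U^\perp=\mathbb R^n$. ∎

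**Corollary 5.5.** For any BQO system with nonresonant $A$, the following are equivalent.

(i) Some realization has a reachability Gramian.

(ii) The Gramians $P,Q^S,Q^P,Q^A$ of the Kalman reduction $\Sigma_0$ exist.

(iii) $s(\mathcal R/(\mathcal R\cap\mathcal U))<0$.

(iv) $\|\Sigma\|_{\mathcal H_2}<\infty$.

*Proof.* If $\Sigma_0$ has order zero, all four statements hold. Otherwise its state matrix inherits nonresonance, so $\Sigma_0$ is locally minimal by Lemma 5.4. Apply Theorem 5.2 to $\Sigma_0$, and use Theorem 4.1(c). ∎

### 5.3. Comparison with lifting

In practice the input is scaled until the Gramians exist [2, 6]. For a locally minimal system with stable $A$, Theorem 5.2 and (2.1) show that the admissible scalings are exactly those with $\gamma^2\rho<1$.

The alternative discussed in [6, 11] is to lift (1.1) to a bilinear system with linear output. Let $\rho_{\rm lin}$ be the infimum of $\tilde\rho$ over all realizations with linear output and stable $\tilde A$.

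**Corollary 5.6.** If (1.1) is locally minimal and $A$ is stable, then

$$
\rho\le\rho_{\rm lin}\le2\rho .
$$

Each bound is attained by a system with $\rho>0$, $p=1$ and $M_1=I$.

*Proof.* Scaling the input of both systems preserves local minimality and equality of the outputs. By Theorem 5.2 and (2.1), $\gamma^2\tilde\rho<1$ implies $\gamma^2\rho<1$. This gives the lower bound.

For the upper bound, write $N^\oplus=N\otimes I+I\otimes N$. The output is linear in $(x,x\otimes x)$, and

$$
\frac d{dt}(x\otimes x)=A^\oplus(x\otimes x)+\sum_k\big[N_k^\oplus(x\otimes x)+(b_k\otimes I+I\otimes b_k)x\big]u_k .
$$

The lifted tuple has a stable state matrix. It is block triangular, with diagonal blocks $(A,N_k)$ and $(A^\oplus,N_k^\oplus)$.

Let $2\gamma^2\rho<1$. By Theorem 2.1(b), some $X>0$ satisfies $W:=\mathcal L_A(X)+2\gamma^2\Pi(X)<0$. For $Y\ge0$ we have $(U+V)Y(U+V)^T\le2UYU^T+2VYV^T$. With $Y=X\otimes X$, this yields

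$$
A^\oplus Y+Y(A^\oplus)^T+\gamma^2\sum_kN_k^\oplus Y(N_k^\oplus)^T\le W\otimes X+X\otimes W<0 .
$$

Both diagonal blocks of the scaled lifted tuple are therefore mean-square stable. By Lemma 2.2(a) and (2.1), $\gamma^2\rho_{\rm lin}<1$. This proves the upper bound. Example 6.2 shows that both bounds are attained. ∎

## 6. Examples

All examples have $m=p=1$.

**Example 6.1 (the conditions of Theorem 4.1 are independent).** Let $A=-I_2$, $N_1=\operatorname{diag}(0,2)$ and $C=0$. The coordinate axes $\langle e_1\rangle$ and $\langle e_2\rangle$ are invariant, with $s=-2$ and $s=2$, respectively. Theorem 4.1 gives the following cases.

| $B$ | $M_1$ | $\mathcal R$ | $\mathcal Z$ | $\mathcal U$ | $P$ exists | $Q^S$ exists | $Q^A$ exists |
|---|---|---|---|---|---|---|---|
| $e_1+e_2$ | $e_1e_1^T$ | $\mathbb R^2$ | $\langle e_2\rangle$ | $\langle e_2\rangle$ | no | yes | yes |
| $e_1$ | $e_1e_2^T+e_2e_1^T$ | $\langle e_1\rangle$ | $\{0\}$ | $\langle e_1\rangle$ | yes | no | yes |
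| $e_2$ | $e_1e_2^T+e_2e_1^T$ | $\langle e_2\rangle$ | $\{0\}$ | $\langle e_2\rangle$ | no | no | no |

In the first row the observability Gramians exist although $P$ does not. For $Q^S$, the second row violates only the second condition in (4.1), and the third row only the first.

**Example 6.2 (sharpness of Corollary 5.6).** Let $\nu\ne0$. First take

$$
A=-I_2,\qquad N_1=\nu\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=e_1,\qquad y=x^Tx .
$$

This system is locally minimal by Lemma 5.4, and $\rho=\nu^2/2$. Since $\dot y=-2y+2x_1u$, the state $(x,y)$ gives a realization with linear output. It has $\tilde\rho=\nu^2/2$ by Lemma 2.2(a) and (2.1). Hence $\rho_{\rm lin}=\rho$.

Next take

$$
\dot x=-x+\nu xu+u,\qquad y=x^2. \tag{6.1}
$$

This system is also locally minimal, with $\rho=\nu^2/2$. The state $z=(x,x^2)$ gives the realization

$$
\dot z=\begin{bmatrix}-1&0\\0&-2\end{bmatrix}z+\begin{bmatrix}\nu&0\\2&2\nu\end{bmatrix}zu+e_1u,\qquad y=z_2. \tag{6.2}
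$$

It has $\mathcal R=\mathbb R^2$, $\mathcal U=\{0\}$ and $\tilde\rho=\max\{\nu^2/2,\nu^2\}=\nu^2$.

For a linear output, the Taylor coefficients of the kernels $C\bar P_i$ are determined by the numbers (5.2). All realizations with linear output therefore share these kernels. By Lemma 3.2 applied to (6.2), the scaled kernels are square summable only if $\gamma^2\nu^2<1$. Hence every such realization with a stable state matrix has $\tilde\rho\ge\nu^2$, and $\rho_{\rm lin}=2\rho$.

For $1\le\nu^2<2$, the Gramians of (6.1) exist, whereas (6.2) has no reachability Gramian. So local minimality in Theorem 5.2 cannot be replaced by the conditions $\mathcal R=\mathbb R^n$ and $\mathcal U=\{0\}$. Nor can nonresonance be omitted from Corollary 5.5.

**Example 6.3 (locally minimal realizations need not be similar).** Consider

$$
\dot x_1=-x_1+(\nu x_1+1)u,\qquad\dot x_2=-2x_2+(2\nu x_2+1)u,\qquad y=x_2+x_1^2 .
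$$

In the coordinates $(x_1,w)$ with $w=x_2+x_1^2$, the last two equations become

$$
\dot w=-2w+(2\nu w+2x_1+1)u,\qquad y=w .
$$

Both are BQO systems. Both are locally minimal, since $B$ and $AB$ are independent, as are the gradients of $h_1$ and $L_{f_1}h_1$ at $0$. One has $M_1\ne0$ and the other $M_1=0$, so no linear change of coordinates relates them. Theorem 5.2 applies nevertheless.

## 7. Conclusion

We have characterized when each Gramian of a BQO system exists, and when it is the unique semidefinite solution of its Lyapunov equation. The conditions depend on the output matrices only through subspaces. For locally minimal systems, and after Kalman reduction for all systems with nonresonant $A$, no other realization with bilinear dynamics has a reachability Gramian unless the given one does.

Theorem 4.1 also covers resonant systems whose Kalman reduction is not locally minimal. For these systems we have not determined when some other realization has Gramians.
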